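# Profit Maximization in Transportation Networks: A Nearly Tight Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to price trips and route vehicles so as to maximize profit, that is, fares minus the cost of operating the fleet. Each trip has an arbitrary demand curve and receives a single price. If the revenue curves are concave, the problem is a minimum cost flow. If vehicles are free, replacing the curves by their concave envelopes loses at most a factor of 2. We show that the problem is much harder when neither assumption holds.

For a network in steady state with $N$ potential passengers and a fleet size chosen by the operator, we give a $(1+\ln N)$-approximation. We also prove that it is NP-hard to approximate the profit within $c\log N/\log\log N$ for some constant $c>0$. The hardness holds with unit travel times and at most two passenger values per trip. Our algorithm is also an $O(\log(2/\mu))$-approximation when an optimal plan has profit margin at least $\mu$. Finally, we treat time-varying demands over a finite horizon with at most $k$ vehicles. There the algorithm is a $(1+\ln k)$-approximation, and a fixed charge per vehicle rules out every constant factor unless P = NP.

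**Keywords and phrases** Pricing, networks, approximation algorithms, hardness of approximation

## 1 Introduction

An airline or a ride-sharing platform decides what to charge for each trip, where to send its vehicles, and how many vehicles to run. Bhawalkar, Kollias and Purohit [7] studied the first two decisions for a given fleet. Their model allows arbitrary demand curves, so the revenue of a trip need not be concave in the number of vehicles serving it. They proved that each revenue curve is within a factor of 2 of its concave envelope. For the revenue objective, one can therefore *iron* the curves and solve a concave problem.

The third decision requires a different objective. Vehicles cost money, and the operator keeps only the difference between fares and costs. If that difference is a tenth of the fares, a plan that collects half of the fares at the same cost makes a large loss. This leads to our question:

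*How well can an operator maximize profit when demand curves are arbitrary and vehicles must be paid for?*

The difficulty comes from posting one price per trip. A vehicle on its way to a lucrative trip needs paying passengers on the legs that take it there. Filling it may require a lower fare on those legs, which gives up the premium that other passengers would have paid. We show that this effect alone makes the best achievable approximation ratio logarithmic, up to a doubly logarithmic factor.

### 1.1 Our Contributions

We consider a *steady-state* model, in which the same demands recur and the operator chooses the fleet size, and the finite-horizon *dynamic* model of [7] with a charge for each vehicle used. Let $N$ be the number of potential passengers and $H_N\le 1+\ln N$ the $N$-th harmonic number.

In Section 3 we show that ironing alone can lose a factor of $\Omega(N)$. We then give a deterministic $H_N$-approximation for both models (Theorem 3). Its ratio is also at most $2+2\ln(8/\mu)$ if an optimal plan keeps at least a $\mu$ fraction of its revenue as profit.

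Section 4 contains our main result (Theorem 9). Unless P = NP, steady-state profit cannot be approximated within $c\log N/\log\log N$ for some constant $c>0$. This holds with unit travel times and at most two passenger values per trip. Our algorithm is thus optimal in this model up to a factor of $O(\log\log N)$.

In Section 5 we show that the dynamic model has no constant-factor approximation unless P = NP (Theorem 10). The lower bound becomes $\Omega(\sqrt{\log N}/\log\log N)$ if NP $\not\subseteq$ DTIME$(n^{O(\log n)})$. We do not determine the exponent of the logarithm in this model.

### 1.2 Related Work

The closest works are [7] and the paper of Zhao, Chen, Zhang and Zhou [19]. The former gives approximation algorithms for revenue, without costs. The latter maximizes fares minus driving costs in a time-expanded network. It proves NP-hardness of exact optimization, solves the concave case by minimum cost flow, and proposes ironing for the general case. To our knowledge, neither a logarithmic approximation nor a super-constant hardness bound was known for profit with arbitrary demand curves.

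Other work avoids non-concavity in various ways. Banerjee, Freund and Lykouris [6] and Elmachtoub and Shi [13] assume concave reward curves in their queueing models. Chen, Shen, Tang and Zuo [11] let passengers on the same trip receive different random prices, which makes the ironed program exact. Ma, Fang and Parkes [16] maximize welfare. Bimpikis, Candogan and Saban [8] study the structure of profit-maximizing prices in steady state.

Outside transportation, Blum, Gupta, Mansour and Sharma [9] study pricing with production costs. Polylogarithmic hardness is known for item pricing when each buyer is interested in a set of items [10, 12]. Our passengers each want one trip, and trips interact only through flow conservation.

We use several known ideas. Ironing is due to Myerson [17]. Our algorithm uses the potential of Rosenthal [18] and of Hart and Mas-Colell [15], and related harmonic-sum arguments appear in [2, 7]. The reduction uses the two-path variable gadget of Even, Itai and Shamir [14], expander walks [1], and geometrically spaced scales of equal total value, as in [12].

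## 2 Model and Preliminaries

An instance is a directed graph $G=(V,E)$. Each arc $e$ has an integer cost $c_e\ge0$ per vehicle, an optional integer bound on its number of vehicles, and a list of $n_e$ passengers with positive integer values. Let $N=\sum_e n_e\ge 1$, and let $d_e(q)$ be the number of passengers on $e$ with value at least $q$.

A *plan* consists of prices $q_e\ge0$ and a nonnegative integral circulation $x$ that respects the bounds. Its revenue and cost are
$$R=\sum_e q_e\min\{x_e,d_e(q_e)\},\qquad C(x)=\sum_e c_ex_e,$$
and its profit is $R-C(x)$. We write OPT for the maximum profit. The empty plan shows that $\mathrm{OPT}\ge0$.

Our algorithm works for every such instance. Our lower bounds concern two special cases.

**Steady state.** The nodes are locations, and every ordered pair $e$ of distinct locations is a trip with travel time $l_e$. In each time unit, $x_e$ vehicles depart on $e$. This takes a fleet of $\sum_e l_ex_e$ vehicles. Each costs $M$ per time unit, so $c_e=Ml_e$. There are no arc bounds, and in particular no cap on the fleet.

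**Dynamic demands.** There is a node $(v,i)$ for each location $v$ and time $i\in\{0,\dots,T\}$, with $T$ given in unary. Arcs of cost zero represent waiting and timed trips, and each timed trip has its own passengers. A source is joined to all nodes at time $0$, and all nodes at time $T$ are joined to a sink. A return arc from the sink to the source has cost $W$ and bound $k$. Thus up to $k$ vehicles are available at a charge of $W$ each. The case $W=0$ is the dynamic problem of [7].

We use the steady state in place of the static finite-horizon model of [7] because routing alone makes profit inapproximable in the latter. With one vehicle, deciding whether the revenue can exceed its charge is an NP-hard orienteering problem.

As in [7], the *revenue function* of an arc is
$$r_e(j)=\max_{q\ge0}\ q\min\{j,d_e(q)\},\qquad j=0,1,2,\dots$$
It is nondecreasing, and constant for $j\ge n_e$. For $j\geq 1$, the *average revenue*
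$$a_e(j)=r_e(j)/j=\max_{q\ge 0}\ q\min\{1,d_e(q)/j\}$$
is nonincreasing. Let $\hat r_e$ be the least concave majorant of $r_e$, which is also constant from $n_e$ onward. Put $\hat R(x)=\sum_e\hat r_e(x_e)$.

## 3 A Logarithmic Approximation

We first show that maximizing $\hat R-C$ is not enough. Take two locations and cost $M$ in each direction. The outward trip has one passenger of value $2M$ and $M+1$ passengers of value $M$. The return trip has two passengers of value $M+1$.

Between one and $M+2$ vehicles, the ironed outward curve has slope $M^2/(M+1)$. A second round trip therefore adds $1/(M+1)$ to the ironed profit, and a third lowers it. So the ironed optimum makes two round trips, and its true profit is $2$. A single round trip earns $M+1=N-3$.

Our algorithm repairs the ironed solution by withdrawing vehicles. It has a parameter $\tau\in[0,1)$ and two steps.

**Iron.** Compute an integral circulation $x$ maximizing $(1-\tau)\hat R(x)-C(x)$, and decompose it into a multiset of $m\le N$ simple cycles.

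**Peel.** Remove cycles one at a time, by the rule in Section 3.2. Price each resulting circulation optimally, and return the most profitable of these plans and the empty plan.

To implement the first step, note that a cycle with $x_e>n_e$ on all its arcs can be removed without changing $\hat R$ or increasing $C$. When no such cycle remains, each cycle contains an arc with $x_e\le n_e$, so there are at most $N$ cycles. We may therefore impose $x_e\le N$. The optimization is then a minimum cost circulation with at most $N$ parallel unit arcs in place of each arc. In the dynamic model every cycle uses the return arc, so also $m\le k$.

### 3.1 Comparing the Envelope with a Potential

▶ **Lemma 1.** *For every arc and all integers $0\le z\le x$ with $x\ge1$,*
$$\hat r(x)\le r(z)+\sum_{j=z+1}^{x}a(j)+z\,a(x).$$

*Proof.* Write $\hat r(x)=\theta r(i)+(1-\theta)r(i')$, where $0\le i\le x\le i'$ are integers, $\theta\in[0,1]$, and $x=\theta i+(1-\theta)i'$. Since $r(i)\ge i\,a(x)$ and $r(i')\le i'a(x)$, we have
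$$\hat r(x)\le r(i)+(x-i)a(x).$$
If $z\le i$, then $r(z)+\sum_{j=z+1}^{i}a(j)\ge r(i)$ and $\sum_{j=i+1}^xa(j)\ge(x-i)a(x)$. If $z>i$, then $r(z)\ge r(i)$, and the other terms on the right side of the lemma sum to at least $x\,a(x)$. ◀

Let $S_m$ be the multiset of all $m$ cycles. For $S\subseteq S_m$ with arc loads $z_e$, define
$$\Pi(S)=\sum_e\big(r_e(z_e)-c_ez_e\big),\qquad \Phi(S)=\sum_e\sum_{j=1}^{z_e}\big(a_e(j)-c_e\big),\qquad \lambda(S)=\sum_{e:\,x_e>0} z_e\,a_e(x_e).$$
Here $\Pi(S)$ is the profit of $S$ under optimal prices, and $\Phi$ is its potential. Summing Lemma 1 over the arcs gives
$$\hat R(x)-C(x)\le\Pi(S)+\Phi(S_m)-\Phi(S)+\lambda(S).\tag{1}$$
Removing a cycle $P$ from $S$ lowers $\Phi$ by $\sum_{e\in P}(a_e(z_e)-c_e)$. Hence
$$\sum_{P\in S}\big(\Phi(S)-\Phi(S-P)\big)=\Pi(S).\tag{2}$$

### 3.2 Peeling Cycles

Let $h=\lfloor\tau m\rfloor$ and $J(S)=\Phi(S)-h\lambda(S)/|S|$, with $J(\emptyset)=0$. For $s=m,\dots,h+1$, obtain $S_{s-1}$ from $S_s$ by removing the cycle that leaves the largest value of $J$. Let $A_\tau=\max\{0,\Pi(S_h),\dots,\Pi(S_m)\}$ be the profit returned.

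▶ **Lemma 2.** *Every plan with revenue $R^*$ and cost $C^*$ satisfies $(1-\tau)R^*-C^*\le H_mA_\tau$. If $\tau>0$, the same holds with $1+\ln(2/\tau)$ in place of $H_m$.*

*Proof.* Suppose we remove a uniformly random cycle from $S_s$. By (2), $\Phi$ falls by $\Pi(S_s)/s$ in expectation. If $s\ge2$, the expectation of $\lambda(S)/|S|$ does not change, because $\lambda$ is additive over cycles. The case $s=1$ arises only when $h=0$. So our choice satisfies
$$J(S_{s-1})\ge J(S_s)-\Pi(S_s)/s.$$
We have $J(S_h)=\Phi(S_h)-\lambda(S_h)$. Also $J(S_m)\ge\Phi(S_m)-\tau\hat R(x)$, since $\lambda(S_m)=\sum_e r_e(x_e)\le\hat R(x)$. Summing over $s$ and applying (1) to $S_h$ yields
$$(1-\tau)\hat R(x)-C(x)\le\Pi(S_h)+\sum_{s=h+1}^m\frac{\Pi(S_s)}s.$$
By the choice of $x$, the left side is at least $(1-\tau)R^*-C^*$.

If $h=0$, the right side is at most $H_mA_\tau$, and $m<1/\tau$ when $\tau>0$. If $h\ge1$, it is at most $(1+H_m-H_h)A_\tau$. This coefficient is at most $H_m$, and also at most $1+\ln(m/h)\le1+\ln(2/\tau)$. ◀

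▶ **Theorem 3.** *A deterministic polynomial-time algorithm approximates the maximum profit within a factor of $H_N$, and within $H_k$ in the dynamic model. If some optimal plan has profit at least $\mu\in(0,1]$ times its revenue, the factor is also at most $2+2\ln(8/\mu)$.*

*Proof.* Run the algorithm for $\tau=0$ and for every power of two $\tau\in[1/N,1/2]$, and keep the best plan. Lemma 2 with $\tau=0$ gives the first two bounds.

For the third, let $\tau$ be the power of two in $(\mu/4,\mu/2]$. The optimal plan in the statement has $(1-\tau)R^*-C^*\ge\mathrm{OPT}/2$, so Lemma 2 gives the bound if $\tau\ge1/N$. Otherwise $N<4/\mu$, and $H_N\le1+\ln(4/\mu)$. ◀

## 4 Hardness in the Steady State

We now show that the logarithmic loss is nearly unavoidable. The reduction represents each literal of a formula by a path. On this path lie trips that earn a premium only while their traffic stays below a quota. The quotas come in $L$ different scales.

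Vehicles that travel along a path can collect only $O(1)$ scales' worth of its premiums. To collect more, vehicles must visit premium trips individually, by side routes. These vehicles then have to return to their starting point, and every way back passes through one literal of each variable. The returning traffic destroys the smaller-scale premiums on those literals, and so it defines a truth assignment.

### 4.1 Premium Networks

A *premium network* is a directed graph without loops or parallel arcs, with integer capacities and two kinds of arcs:

- A *plain* arc has a toll $\theta_e\ge0$. It is *free* if $\theta_e=0$.
- A *premium* arc has a rate $\beta_e>0$ and an integer quota $b_e$ that is at most its capacity.

Flows in such a network are real-valued and respect the capacities. Under a flow $y$, a premium arc is *live* if $y_e\le b_e$. The value of $y$ is
$$\mathrm{val}(y)=\sum_{e\text{ live}}\beta_ey_e-\sum_{e\text{ plain}}\theta_ey_e.$$

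▶ **Lemma 4.** *Let $D$ be a premium network with integer data written in unary.*

*(a) In polynomial time we can build a steady-state instance with the following properties. Every integral circulation $y$ in $D$ gives a plan of profit $\mathrm{val}(y)$. Every plan gives a circulation in $D$ whose value is at least the plan's profit.*

*(b) Suppose $D$ is acyclic, no arc enters the node $\sigma$, and no arc leaves the node $\omega$. Then the same holds for $\sigma$–$\omega$ flows in $D$ and an instance with dynamic demands.*

*Both instances have unit travel times and at most two passenger values per trip.*

*Proof.* Let $\beta$ be the largest rate or toll, and let $M=|V(D)|\beta$.

(a) The locations are the nodes of $D$, and each trip costs $M$. An arc of capacity $u_e$ receives $u_e$ passengers. On a plain arc they all have value $M-\theta_e$. On a premium arc, $b_e$ of them have value $M+\beta_e$ and the rest have value $M$. Other trips have no passengers.

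Given $y$, charge $M+\beta_e$ on live arcs, $M$ on the other premium arcs, and $M-\theta_e$ on plain arcs. The profit is $\mathrm{val}(y)$.

Conversely, take a plan. Split the flow on each trip into its loaded and empty parts, and decompose the result into simple cycles. A cycle with an empty leg earns at most $|V(D)|\beta-M=0$ per unit. Deleting these cycles leaves a circulation $y$ with $y_e\le d_e(q_e)$, and the plan's profit is at most $\sum_e(q_e-M)y_e$.

Consider an arc with $y_e>0$. If it is plain, then $q_e-M\le-\theta_e$. If it is premium, then either $q_e\le M$, or $q_e\le M+\beta_e$ and $y_e\le b_e$. The sum is therefore at most $\mathrm{val}(y)$.

(b) Place the nodes in distinct layers $0,\dots,T$ in topological order, with $\sigma$ first and $\omega$ last. Subdivide the arcs so that each joins consecutive layers. The first piece of an arc keeps its data, and the other pieces are free arcs of the same capacity. Create passengers as in (a), available only at the time given by the layer of the arc's tail. Let $W=MT$, and let $k$ be the total capacity leaving $\sigma$.

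A vehicle that collects fewer than $T$ fares earns at most $(T-1)(M+\beta)-MT\le0$ and can be deleted. Every other vehicle follows a $\sigma$–$\omega$ path, and its charge amounts to $M$ per arc. The argument of (a) now applies in both directions. ◀

### 4.2 Construction of the Core

By the PCP theorem [4, 5], there is a constant $\eta>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from *far* ones, in which every assignment violates at least an $\eta$ fraction of the clauses. Fix a formula $\varphi$ of size $n$, in which every variable occurs, and an integer $L\ge2$. We begin with a standard amplification.

▶ **Lemma 5.** *In time polynomial in $n$ and $L$, we can compute an integer $t\ge2$ with $t=O(\log L)$ and a multiset $\mathcal T$ of $t$-tuples of clauses, called tests, with the following property. If $\varphi$ is far, then for any assignments $\alpha_1,\dots,\alpha_t$, at most $|\mathcal T|/L$ tests have their $j$-th clause satisfied by $\alpha_j$ for every $j$.*

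*Proof.* Take a regular multigraph of constant degree on the clauses whose walk matrix $A$ has all nontrivial eigenvalues in $[-\frac12,\frac12]$. Such graphs can be built in polynomial time [3, Chapter 21]. Let $t=1+\lceil(2/\eta)\ln L\rceil$, and let $\mathcal T$ consist of all walks with $t$ vertices. Then $|\mathcal T|\le nL^{O(1)}$.

Let $U$ be the orthogonal projection onto constant vectors, so that $A=(U+A')/2$ with $\|A'\|\le1$. Let $P_j$ be the coordinate projection onto the clauses satisfied by $\alpha_j$. Then $\|P_jUP_{j+1}\|\le1-\eta$, and hence $\|P_jAP_{j+1}\|\le1-\eta/2$. The fraction of tests in question is at most $\|P_1AP_2\cdots AP_t\|\le(1-\eta/2)^{t-1}\le1/L$. ◀

For $p\in\{1,\dots,2^L-1\}$, let the *weight* $w(p)$ be the largest power of two dividing $p$. For each $0\le i<L$, exactly $2^{L-1-i}$ positions have weight $2^i$. Hence
$$\sum_pw(p)=L2^{L-1}.\tag{3}$$
Put $B=|\mathcal T|2^L$. The *core* consists of the following parts.

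**Rulers.** A ruler is a path whose arcs are alternately free and premium, beginning and ending with a free arc. Its premium arcs have positions $1,\dots,2^L-1$. The arc at position $p$ has weight $w=w(p)$, quota $w^2$ and rate $1/w$.

**Stages.** There are $t$ stages. Each is a series composition of *switches*, one for each variable. A switch consists of two internally disjoint paths with the same endpoints, called the *lines* of the variable's two literals.

For each test, each $j\le t$, and each of the three literals in the test's $j$-th clause, we put one ruler on that literal's line in stage $j$. The rulers on a line are joined in series. A line without rulers is a single free arc. All arcs on lines have capacity $K=|\mathcal T|8^L$.

**Shuttles.** For each test and each position $p$ there is a shuttle of weight $w=w(p)$. It has its own nodes $h_0,\dots,h_t$, called hubs. In stage $j$ it *owns* three premium arcs, namely those at position $p$ in the test's three rulers. For each of these, we add an arc from $h_{j-1}$ to its tail and an arc from its head to $h_j$.

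The shuttle also has one *entry arc* into $h_0$ and one *exit arc* out of $h_t$. Their other endpoints will be specified later. All the added arcs, which we call *shuttle arcs*, are plain and have capacity $w^2$. Those entering $h_1,\dots,h_{t-1}$ have toll $1/w$, and the others are free.

If $\varphi$ has a satisfying assignment, the core has the following *intended flow*. Each shuttle sends $w^2$ units from its entry to its exit, using in every stage an owned arc on a true literal. Provided that no other traffic uses the true lines, these arcs are live. The shuttle then collects $tw$ and pays $(t-1)w$ in tolls. By (3), the total value is $BL/2$. The total amount of flow is at most $K$.

### 4.3 Bounding the Value of the Core

In this subsection, $y$ is any flow on the core that is conserved at the hubs and at the endpoints of premium arcs. We do not use the capacities of the lines.

For a premium arc $e$ of weight $w_e$, let $\mathrm{in}_e$ be the load on the shuttle arc entering its tail, and $\mathrm{out}_e$ the load on the shuttle arc leaving its head. Let $z_e^-$ and $z_e^+$ be the loads on the free ruler arcs just before and after $e$. Then $y_e=\mathrm{in}_e+z_e^-=\mathrm{out}_e+z_e^+$, and so
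$$y_e=\min\{\mathrm{in}_e,\mathrm{out}_e\}+\max\{z_e^-,z_e^+\}.\tag{4}$$
The premiums on a ruler total $L2^{L-1}$. We first show that the second term of (4) earns only $O(2^L)$ of this.

▶ **Lemma 6.** *On every ruler, $\displaystyle\sum_{e\text{ live}}\max\{z_e^-,z_e^+\}/w_e\le4\cdot2^L$.*

*Proof.* Index the premium arcs by position. For a live position $p$, let $p+g$ be the next live position, or $2^L$ if there is none. We claim that $z_p^+/w(p)\le2g$.

If $g\ge w(p)$, the claim follows from $z_p^+\le y_p\le w(p)^2$. This covers the case $p+g=2^L$, since $w(p)$ divides $2^L-p$.

Suppose $g<w(p)$. Then $w(p+i)=w(i)$ for $1\le i\le g$. For $i<g$, at most $w(i)^2$ units leave the ruler at position $p+i$. At most $w(g)^2$ units cross the live arc at position $p+g$. Therefore
$$z_p^+\le\sum_{i=1}^gw(i)^2\le\sum_{\ell\ge 0:\,2^\ell\le g}\frac g{2^\ell}\,4^\ell\le2g^2\le2g\,w(p),$$
which proves the claim.

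The gaps $g$ sum to at most $2^L$, so $\sum_{p\text{ live}}z_p^+/w(p)\le2\cdot2^L$. Since $w(2^L-p)=w(p)$, the same argument with all arcs reversed bounds the sum for $z^-$. ◀

For a shuttle $s$, let $g_j$ be the sum of $\min\{\mathrm{in}_e,\mathrm{out}_e\}$ over the live arcs that it owns in stage $j$. Define its *throughput* as $\gamma_s=\min_jg_j$. The throughput is at most the load on the entry arc, and at most the load on the exit arc. In particular, $\gamma_s\le w_s^2$, where $w_s$ is the shuttle's weight.

▶ **Lemma 7.** *The value of $y$ on the core is at most $12tB+\sum_s\gamma_s/w_s$.*

*Proof.* Split the load of each live arc as in (4). There are $3t|\mathcal T|$ rulers, so by Lemma 6 the second terms contribute at most $12tB$.

Fix a shuttle $s$, and let $f_j$ be the flow through its hub $h_j$. The first terms on its live arcs, less its tolls, contribute
$$\frac1{w_s}\Big(\sum_{j=1}^tg_j-\sum_{j=1}^{t-1}f_j\Big).$$
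For every $j$ we have $g_j\le\min\{f_{j-1},f_j\}$. Choose $j^*$ with $g_{j^*}=\gamma_s$. Use $g_j\le f_j$ for $j<j^*$, and $g_j\le f_{j-1}$ for $j>j^*$. This bounds the contribution by $\gamma_s/w_s$. ◀

We say that the core is *$\Gamma$-loaded* if, in every switch and for every choice of one arc from each of its two lines, the two loads sum to at least $\Gamma$.

▶ **Lemma 8.** *If $\varphi$ is far and the core is $\Gamma$-loaded, then $\displaystyle\sum_{s:\,w_s^2<\Gamma/2}\gamma_s/w_s\le B/2$.*

*Proof.* In each switch, consider the least loaded arc of each line. One of these two arcs has load at least $\Gamma/2$, and so does every arc of its line. Declare the literal of that line false. In stage $j$ this defines an assignment $\alpha_j$.

Suppose $w_s^2<\Gamma/2$ and $\gamma_s>0$. Then $s$ owns a live arc in every stage $j$. That arc has load less than $\Gamma/2$, so its literal is true under $\alpha_j$. By Lemma 5, such shuttles belong to at most $|\mathcal T|/L$ tests. Since $\gamma_s/w_s\le w_s$, equation (3) bounds their total by $(|\mathcal T|/L)\cdot L2^{L-1}=B/2$. ◀

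### 4.4 Closing the Network

It remains to make the flow load the core. The danger is that returning vehicles use the arcs of heavy shuttles as shortcuts. We prevent this by joining the stages in the order opposite to the one in which the shuttles visit them.

▶ **Theorem 9.** *There is a constant $c>0$ such that, unless P = NP, no polynomial-time algorithm approximates steady-state profit within $c\log N/\log\log N$ for all large $N$. This holds with unit travel times and at most two passenger values per trip.*

*Proof.* Join the stages in series in the order $t,t-1,\dots,1$. Let every exit arc lead to the first node of stage $t$. Let every entry arc start at the last node of stage $1$.

*Satisfiable formulas.* Take the intended flow, and return all of it from the first node of stage $t$ to the last node of stage $1$ along the false lines. This is an integral circulation of value at least $BL/2$.

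*Far formulas.* Take any circulation, and let $\Gamma=\max_s\gamma_s$. We claim that the core is $\Gamma$-loaded.

Choose one arc from each line of a switch in stage $j$. Let $X$ consist of

- all nodes of stages $j+1,\dots,t$;
- the nodes of stage $j$ up to and including the tails of the two chosen arcs;
- the hubs $h_j,\dots,h_t$ of every shuttle.

Only the two chosen arcs leave $X$. Indeed, a shuttle arc whose tail is a stage node in $X$ leads to a hub of index at least $j$. An arc out of such a hub leads to a stage of index greater than $j$, or to the first node of stage $t$.

Now let $e$ be any premium arc of stage $j$. If its tail lies in $X$, then the shuttle arc from $h_{j-1}$ to this tail enters $X$. Otherwise its head lies outside $X$, and the shuttle arc from this head to $h_j$ enters $X$. These shuttle arcs are distinct for distinct $e$. The flow entering $X$ is therefore at least
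$$\sum_{e\text{ premium in stage }j}\min\{\mathrm{in}_e,\mathrm{out}_e\}\ \ge\ \Gamma.$$
The same amount leaves $X$, which proves the claim.

By Lemma 8, the shuttles with $w_s^2<\Gamma/2$ contribute at most $B/2$ to $\sum_s\gamma_s/w_s$. Since $\gamma_s\le\Gamma$, the others contribute at most
$$|\mathcal T|\sum_{i:\,4^i\ge\Gamma/2}2^{L-1-i}\,\frac{\Gamma}{2^i}=\frac B2\sum_{i:\,4^i\ge\Gamma/2}\frac\Gamma{4^i}\le\frac{4B}3.$$
By Lemma 7 and $t\ge2$, the value of the circulation is at most $(12t+\frac12+\frac43)B\le13tB$.

*Parameters.* The two cases differ by a factor of $L/(26t)=\Omega(L/\log L)$. Take $L=\lceil\log_2n\rceil$, and multiply all rates and tolls by $2^L$ to make them integers. The size of the network and all its numbers are polynomial in $n$. Lemma 4(a) gives an instance with $N=n^{O(1)}$ and a gap of $\Omega(\log n/\log\log n)=\Omega(\log N/\log\log N)$. ◀

The proof gives two further facts. First, the bound for far formulas never uses integrality, so the theorem also holds when vehicles are divisible. Second, for satisfiable formulas every optimal plan has margin at least $n^{-O(1)}$, because its profit is at least $1$ and its revenue is polynomially bounded. So unless P = NP, the margin guarantee of Theorem 3 cannot be improved to $o(\log(1/\mu)/\log\log(1/\mu))$.

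## 5 Hardness with Dynamic Demands

A time-expanded network is acyclic, so vehicles cannot return through the core that they have just used. Instead we place several cores in series, at rapidly decreasing scales. The traffic leaving one core then loads all later cores, whose shuttle arcs are too small to divert it.

▶ **Theorem 10.** *Consider dynamic demands with a charge per vehicle, unit travel times, and at most two passenger values per timed trip. Unless P = NP, profit has no polynomial-time constant-factor approximation. Moreover, there is a constant $c>0$ such that, unless NP $\subseteq$ DTIME$(n^{O(\log n)})$, no polynomial-time algorithm approximates it within $c\sqrt{\log N}/\log\log N$ for all large $N$.*

*Proof.* A *block* is a copy of the core with its stages joined in series in the order $1,\dots,t$. Its exit arcs lead to its *last node*, which is the last node of stage $t$. Take blocks $1,\dots,L$, and identify the last node of each with the first node of stage $1$ of the next. All entry arcs start at a new source $\sigma$. The sink $\omega$ is the last node of block $L$.

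This network is acyclic. Within a block, a topological order lists the hubs $h_0$, then stage $1$, then the hubs $h_1$, and so on, with the last node placed after the hubs $h_t$.

Let $Q$ be the total capacity of the shuttle arcs of one core, and let $\Lambda=4Q$. In block $b$, multiply all quotas and shuttle-arc capacities by $\Lambda^{L-b}$, and divide all rates and tolls by $\Lambda^{L-b}$. Give every arc on a line capacity $LK\Lambda^L$. We measure flow in block $b$ in units of $\Lambda^{L-b}$. In these units, Lemmas 7 and 8 apply to each block unchanged.

*Satisfiable formulas.* Use the intended flow in each block, and send it on to $\omega$ along the false lines of the later blocks. This integral flow has value at least $L\cdot BL/2$.

*Far formulas.* Take any $\sigma$–$\omega$ flow. Call a block *active* if one of its shuttles has throughput at least $1$. A block has fewer than $B$ shuttles, so an inactive block has $\sum_s\gamma_s/w_s\le B$.

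Let $b$ be the first active block, if there is one. By (3), it has $\sum_s\gamma_s/w_s\le BL/2$. At least one of its units of flow passes through its last node. Every path from that node to $\omega$ visits the first node of each later block. Hence each later block receives at least $\Lambda$ of its own units at its first node.

Fix a later block, and choose one arc from each line of one of its switches. Consider the block's stage nodes up to and including the tails of these two arcs. At least $\Lambda$ units enter this set. Flow can leave it only through the two chosen arcs, or through shuttle arcs of total capacity at most $Q$. The block is therefore $3Q$-loaded. Every shuttle has $w_s^2\le Q<3Q/2$, so Lemma 8 gives $\sum_s\gamma_s/w_s\le B/2$ for this block.

Summing Lemma 7 over the blocks bounds the value of the flow by
$$L(12t+1)B+BL/2\le13tLB.$$

*Parameters.* The gap is again $L/(26t)=\Omega(L/\log L)$. Multiply all rates and tolls by $2^L\Lambda^L$ to make them integers, and apply Lemma 4(b). The construction takes time $(n2^L)^{O(L)}$, which also bounds $N$, $k$ and $T$.

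For constant $L$ the reduction is polynomial, and a large enough $L$ makes the gap exceed any given constant. For $L=\lceil\log_2n\rceil$ it takes time $n^{O(\log n)}$. In that case $\log N=O(\log^2n)$, so the gap is $\Omega(\sqrt{\log N}/\log\log N)$. ◀
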